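\documentclass[a4paper,leqno]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\fH{\mathfrak{H}}
\def\fD{\mathfrak{D}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\Re{\mathop{\mathrm{Re}}}
\def\lexp{\mathop{\overleftarrow{\exp}}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large A Short Proof of the Power Series Identity Connecting Two Classes
of Risk-sensitive Performance Criteria for Linear Quantum Stochastic Systems}
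\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Vladimirov, Petersen and James for open quantum
harmonic oscillators. The theorem represents the squared modulus of a time-ordered
exponential of quadratic forms in the system variables as the exponential of one
quadratic form. We obtain the kernel of this form as a logarithm in an associative
algebra of measures and verify the representation by a single differentiation,
without Dynkin's formula, its continuous-product versions or a Lie-algebraic
isomorphism. The identity is proved for power series in the risk-sensitivity
parameter, at all times and for all locally integrable complex symmetric driving
measures. Under an explicit smallness condition, it becomes an equality of
self-adjoint operators. An example shows that, for a fixed numerical value of the
parameter, the unrestricted assertion is false.
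\end{abstract}

\section{Introduction}

Linear quantum stochastic systems, or open quantum harmonic oscillators (OQHOs),
are modelled by linear equations of the Hudson--Parthasarathy calculus
\cite{HP,P}. Two kinds of exponential penalties are used in their control and
filtering. The risk-sensitive cost of James \cite{J04,J05} is the expectation of
$R^\dagger R$, where $R$ is a time-ordered exponential (TOE). The
quadratic-exponential functional (QEF) \cite{VPJa} averages the usual exponential
of a quadratic form in the system variables. The first cost has convenient
evolution equations, while the second yields large deviations and robustness
estimates \cite{VPJa,VPJb}.

The two classes were connected by Vladimirov, Petersen and James
\cite[Theorem~6.1]{VPJ}, following their discrete-time results \cite{VPJc}. They
represent $R^\dagger R$ as a quadratic exponential whose kernel is governed by two
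differential equations. Their argument identifies the Lie algebra of quadratic
forms with that of complex Hamiltonian kernels, the inverse map being obtained
from a Laplace transform under a nondegeneracy condition. It then invokes Dynkin's
formula \cite{D} for a product of two exponentials, along with leftward and
rightward continuous-product versions, which are stated there without separate
proofs.

The purpose of the present paper is to prove the theorem without these tools. The
kernel measures can be multiplied associatively, as noted in \cite[Section~5]{VPJ}.
We adjoin a unit to this algebra, solve one linear equation in it, and write the
two required measures in terms of the solution $U$ as
\[
    G=\Log U,\qquad N=\Log(U^*\circ U).
\]
The differential equations for the kernels are then immediate. The operator
identity reduces to the commutator of two quadratic forms and the one-line
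computation (\ref{defect}).

The sense of the theorem has to be specified. In \cite{VPJ}, the risk-sensitivity
parameter $\theta$ is set to $1$, and neither domains nor convergence are
discussed. Read literally in this way, the assertion fails, because the measure
$N$ can cease to exist in finite time (Proposition~\ref{prop:ex}). We prove all
its conclusions as identities of power series in $\theta$, which is also the sense
in which Dynkin's formula holds unconditionally. This requires only local
integrability of the driving measure and does not restrict the time horizon
(Theorem~\ref{th:main}). Separately, we show that if $\theta$ times the integrated
norm of the driving measure is below an explicit constant, then the series sum to
an equality of self-adjoint operators (Proposition~\ref{prop:conv}).

Several ingredients are classical. Lemma~\ref{lem:comm} is \cite[Lemma~5.1]{VPJ}
and is proved again here. Lemma~\ref{lem:follow} is a form of the rule for
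differentiating an exponential \cite{M}, and its proof uses differentiation in an
auxiliary parameter as in \cite{W}. Comparison of logarithmic derivatives is a
standard way of integrating representations of Lie algebras; see \cite{Me} for
skew-symmetric operators. The symmetry of the logarithms is obtained as for the
classical matrix groups \cite{Ha}. For finitely many variables and under
positivity assumptions, composition laws for quadratic exponentials are
established in \cite{Ho,V}, and a matrix counterpart of $U^*\circ U$ appears in
\cite{V}. An obstruction to merging quadratic exponentials into one is discussed
for the unitary case in \cite{B}.

Sections~\ref{sec:sys} and~\ref{sec:quad} describe the systems and the costs.
Section~\ref{sec:alg} introduces the algebra of measures, and
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:conv}, which is not
needed for that proof, treats convergence and gives the counterexample.
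Section~\ref{sec:conc} summarises the results.

\section{Open quantum harmonic oscillators}
\label{sec:sys}

As in \cite{VPJ}, let $X=(X_j)_{1\leqslant j\leqslant n}$ be the vector of
self-adjoint system variables of an OQHO on a separable system-field space $\fH$,
so that
\begin{equation}
\label{X}
    X(t)=\re^{t\sA}X(0)+\int_0^t\re^{(t-s)\sA}\sB\,\rd W(s).
\end{equation}
Here, $X(0)$ satisfies the Weyl canonical commutation relations (CCRs) with a
nonsingular real antisymmetric matrix $\Theta$, and $W$ consists of $m$ quantum
Wiener processes with the Ito matrix $I_m+iJ$, where
$J=\left[\begin{smallmatrix}0&I_{m/2}\\-I_{m/2}&0\end{smallmatrix}\right]$. The
real matrices $\sA$, $\sB$ satisfy $\sA\Theta+\Theta\sA^\rT+\sB J\sB^\rT=0$, and
$\sA$ is Hurwitz. The system variables obey the two-point CCRs
\begin{equation}
\label{CCR}
    [X(s),X(t)^\rT]=2i\Lambda(s-t),\qquad \Lambda(\tau)^\rT=-\Lambda(-\tau),
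\end{equation}
where $\Lambda(\tau)=\re^{\tau\sA}\Theta$ for $\tau\geqslant0$.

We fix a common domain for these operators. By the Stone--von Neumann theorem
\cite{F}, $X(0)$ acts in a multiple of the Fock representation. Hence, $\fH$ is
the tensor product of a multiplicity space and the symmetric Fock space over
$\mC^{n/2}\oplus L^2(\mR_+,\mC^{m/2})$. In terms of the annihilation and creation
operators \cite{P}, (\ref{X}) reads $X_j(t)=a(f_j(t))+a(f_j(t))^\dagger$. The
one-particle vectors $f_j(t)$ are continuous in $t$, and
$\kappa:=\sup_{j,t}\|f_j(t)\|$ is finite since $\sA$ is Hurwitz. The entries
$\mathrm{Im}\langle f_j(s),f_l(t)\rangle$ of $\Lambda(s-t)$ are bounded by
$\kappa^2$. If $\fD_k$ is the subspace of vectors with at most $k$ particles, then
$X_j(t)$ maps $\fD_k$ to $\fD_{k+1}$ with norm at most $2\kappa\sqrt{k+1}$. Until
Section~\ref{sec:conv}, all operators on $\fH$ and their adjoints are restricted
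to the dense subspace $\fD:=\bigcup_k\fD_k$.

\section{Quadratic functions of system variables and risk-sensitive costs}
\label{sec:quad}

Let $\cM_n$ be the Banach space of $\mC^{n\times n}$-valued Borel measures
$Q=(q_{jl})$ of bounded variation on $\mR_+^2$, with the norm
$\|Q\|:=4\kappa^2\sum_{j,l}|q_{jl}|(\mR_+^2)$. The transpose of a measure is
$Q^\rT(A\times B):=Q(B\times A)^\rT$. The symmetric measures, $Q^\rT=Q$, form a
subspace $\cC_n$, and the real symmetric ones form $\cR_n\subset\cC_n$. For
$Q\in\cC_n$, the quadratic form
\begin{equation}
\label{phi}
    \phi_Q:=\int_{\mR_+^2}X(\sigma)^\rT Q(\rd\sigma\times\rd\tau)X(\tau),
\end{equation}
abbreviated as $X^\rT QX$, satisfies $\phi_Q^\dagger=\phi_{\overline Q}$ and
\begin{equation}
\label{bound}
    \phi_Q\fD_k\subset\fD_{k+2},\qquad
    \|\phi_Q\xi\|\leqslant(k+2)\|Q\|\|\xi\|,\qquad \xi\in\fD_k.
\end{equation}

A time-dependent measure $F_t$ is called \emph{locally integrable} if
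$t\mapsto F_t(C)$ is measurable for each Borel set $C$, and
$\int_0^t\|F_s\|\rd s<\infty$ for all $t$. This includes the moving atom
$F_t=\Pi\delta_{(t,t)}$, which gives the usual running cost $X(t)^\rT\Pi X(t)$.
Differential equations in time are understood in integrated form, with the
integrals taken setwise for measures and on vectors for operators. Fubini's
theorem gives the product rule and $(\phi_Q)^\centerdot=\phi_{\dot Q}$.

A locally integrable $F_t\in\cC_n$ drives the TOE
\begin{equation}
\label{R}
    R(t):=\lexp\Big(\frac\theta2\int_0^t\phi_{F_s}\rd s\Big)
    =\cI+\sum_{r\geqslant1}\Big(\frac\theta2\Big)^r
    \int_{t>s_1>\dots>s_r>0}\phi_{F_{s_1}}\cdots\phi_{F_{s_r}}\,
    \rd s_1\cdots\rd s_r,
\end{equation}
which solves $\dot R=\frac\theta2\phi_FR$ with $R(0)=\cI$, the identity operator.
The TOE-based cost is $\bE(R(t)^\dagger R(t))$, where $\bE$ is the quantum
expectation. A QEF is a cost of the form $\bE\re^{\phi_N}$ with $N\in\cR_n$.

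Until Section~\ref{sec:conv}, $\theta$ is a real indeterminate. A \emph{process}
is a power series in $\theta$ whose coefficients have time derivatives in the
above sense. Equalities, adjoints and membership in $\cC_n$ or $\cR_n$ refer to
the coefficients. We write $Q=O(\theta)$ if the series $Q$ has no constant term.
In this case, each coefficient of $\re^{\phi_Q}$ is a finite sum of products of
quadratic forms. By (\ref{bound}), it is a well-defined operator on $\fD$, as is
each coefficient in (\ref{R}).

\section{An associative algebra of matrix-valued measures}
\label{sec:alg}

We equip $\cM_n$ with the product $P\circ Q:=4iP\Lambda Q$, that is,
\begin{equation}
\label{prod}
    (P\circ Q)(A\times B)
    :=4i\int_{\mR_+^2}P(A\times\rd\sigma)\Lambda(\sigma-\tau)Q(\rd\tau\times B).
\end{equation}
It is associative by Fubini's theorem, and $\|P\circ Q\|\leqslant\|P\|\|Q\|$.
Adjoining a unit gives a Banach algebra $\cA:=\mC1\oplus\cM_n$. The exponential
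series and the logarithmic series about $1$ in this algebra are denoted by $\Exp$
and $\Log$.

The function $\Lambda$ is real, and $(P\Lambda Q)^\rT=-Q^\rT\Lambda P^\rT$ by
(\ref{CCR}). Therefore,
\begin{equation}
\label{inv}
    Q^\sharp:=-Q^\rT,\qquad Q^*:=\overline Q^{\,\rT},\qquad 1^\sharp=1^*:=1
\end{equation}
define two commuting isometric involutions of $\cA$, linear and antilinear
respectively, each of which reverses products. A measure is in $\cC_n$ if and only
if $Q^\sharp=-Q$, and then $Q^*=\overline Q$.

The kernel $\Lambda Q$ acts on bounded continuous functions $g:\mR_+\to\mC^n$ as
the bounded operator
$(\Lambda Qg)(s):=\int_{\mR_+^2}\Lambda(s-\sigma)Q(\rd\sigma\times\rd\tau)g(\tau)$.
By (\ref{prod}), the map
\begin{equation}
\label{pi}
    \pi(Q):=4i\Lambda Q,\qquad \pi(1):=I
\end{equation}
is a homomorphism of associative algebras. Its injectivity will not be needed.

\begin{lemma}
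\label{lem:comm}
If $P,Q\in\cC_n$, then $[P,Q]:=P\circ Q-Q\circ P\in\cC_n$ and
$[\phi_P,\phi_Q]=\phi_{[P,Q]}$.
\end{lemma}
\begin{proof}
We have $[P,Q]^\sharp=[Q^\sharp,P^\sharp]=-[P,Q]$. The Leibniz rule for
commutators and (\ref{CCR}) give $[X,\phi_Q]=2i\Lambda(Q+Q^\rT)X=4i\Lambda QX$,
and hence,
\[
    [\phi_P,\phi_Q]=4iX^\rT P(\Lambda QX)+4i(\Lambda QX)^\rT PX
    =4iX^\rT(P\Lambda Q-Q\Lambda P)X.\qedhere
\]
\end{proof}

\section{The correspondence between TOE-based and quadratic-exponential functions}
\label{sec:main}

We say that an operator process $V$ \emph{follows} an $\cA$-valued process $Z$ if
\begin{equation}
\label{follow}
    \dot V=\phi_PV,\quad V(0)=\cI,\qquad\quad \dot Z=P\circ Z,\quad Z_0=1
\end{equation}
for one and the same series $P$ with locally integrable coefficients in $\cC_n$.
Only $V=\cI$ follows the constant process $Z=1$, because in that case $P_t=0$ for
almost all $t$.

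\begin{lemma}
\label{lem:follow}
Let $Q=O(\theta)$ be a $\cC_n$-valued process which vanishes at $t=0$. If $V$
follows $Z$, then $\re^{\phi_Q}V$ follows $\Exp(Q)\circ Z$.
\end{lemma}
\begin{proof}
With $P$ from (\ref{follow}), define $P^\lambda$ by
$\partial_\lambda P^\lambda=\dot Q+[Q,P^\lambda]$ and $P^0=P$. Since
$Q=O(\theta)$, this determines the coefficients of $P^\lambda$ recursively as
$\cC_n$-valued polynomials in $\lambda$. Put $V^\lambda:=\re^{\lambda\phi_Q}V$ and
$\Delta^\lambda:=\dot V^\lambda-\phi_{P^\lambda}V^\lambda$. By
Lemma~\ref{lem:comm},
\begin{equation}
\label{defect}
    \partial_\lambda\Delta^\lambda
    =\phi_{\dot Q}V^\lambda+\phi_Q\dot V^\lambda
    -\big(\phi_{\dot Q}+[\phi_Q,\phi_{P^\lambda}]\big)V^\lambda
    -\phi_{P^\lambda}\phi_QV^\lambda
    =\phi_Q\Delta^\lambda.
\end{equation}
Hence, $\Delta^\lambda=\re^{\lambda\phi_Q}\Delta^0=0$. The same computation in
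$\cA$, with the symbol $\phi$ erased, shows that
$Z^\lambda:=\Exp(\lambda Q)\circ Z$ satisfies
$\dot Z^\lambda=P^\lambda\circ Z^\lambda$. Now take $\lambda=1$.
\end{proof}

The next theorem is \cite[Theorem~6.1]{VPJ}, with $\theta$ displayed rather than
absorbed in $F$, and with explicit formulas for the two measures.

\begin{theorem}
\label{th:main}
Let $F_t\in\cC_n$ be locally integrable, and let $R$ be the TOE (\ref{R}). Define
$\cA$-valued processes by
\begin{equation}
\label{UGN}
    \dot U_t=\tfrac\theta2F_t\circ U_t,\quad U_0=1,\qquad
    G_t:=\Log U_t,\qquad N_t:=\Log(U_t^*\circ U_t).
\end{equation}
Then, as power series in $\theta$ and for all $t\geqslant0$, we have
$G_t\in\cC_n$, $N_t\in\cR_n$,
\begin{equation}
\label{main}
    R(t)=\re^{\phi_{G_t}},\qquad R(t)^\dagger R(t)=\re^{\phi_{N_t}},
\end{equation}
and
\begin{align}
\label{Gdot}
    (\re^{4i\Lambda G_t})^\centerdot
    &=2i\theta\Lambda F_t\,\re^{4i\Lambda G_t}, & G_0&=0,\\
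\label{Ndot}
    (\re^{4i\Lambda N_t})^\centerdot
    &=4i\theta\,\re^{4i\Lambda\overline G_t}\Lambda(\Re F_t)\,\re^{4i\Lambda G_t},
    & N_0&=0.
\end{align}
\end{theorem}
\begin{proof}
Since $F^\sharp=-F$, the product $U^\sharp\circ U$ has zero time derivative, so
that $U^\sharp=U^{-1}$. Thus, $Y:=U^*\circ U$ satisfies $Y^\sharp=Y^{-1}$ and
$Y^*=Y$. Taking logarithms gives $G^\sharp=-G$, $N^\sharp=-N$ and $N^*=N$, that
is, $G\in\cC_n$ and $N\in\cR_n$. Both processes are $O(\theta)$ and vanish at
$t=0$. Also, $U^*=\Exp\overline G$. Equations (\ref{Gdot}) and (\ref{Ndot}) are
now the images under $\pi$ of
\[
    \dot U=\tfrac\theta2F\circ U,\qquad \dot Y=\theta\,U^*\circ(\Re F)\circ U.
\]

By definition, $R$ follows $U$. By Lemma~\ref{lem:follow}, $\re^{-\phi_G}R$
follows $\Exp(-G)\circ U=1$. Hence, $R=\re^{\phi_G}$ and
$R^\dagger=\re^{\phi_{\overline G}}$. By the same lemma applied twice,
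$\re^{-\phi_N}R^\dagger R=\re^{-\phi_N}\re^{\phi_{\overline G}}R$ follows
$\Exp(-N)\circ U^*\circ U=1$. Hence, $R^\dagger R=\re^{\phi_N}$.
\end{proof}

Equations (\ref{Gdot}) and (\ref{Ndot}) determine the exponentials on their
left-hand sides and therefore, among series without constant term, the kernels
$\Lambda G_t$ and $\Lambda N_t$. If $Q\mapsto\Lambda Q$ is injective, as in the
isomorphism of \cite{VPJ}, then the measures (\ref{UGN}) are the only such
solutions. Otherwise, (\ref{UGN}) selects solutions for which (\ref{main}) holds.

\section{Summation of the series and its limits}
\label{sec:conv}

We now give $\theta$ a numerical value. Three standard facts will be used
\cite[Theorems~X.25, X.26, X.39]{RS}. For a closed densely defined operator $R$,
the operator $R^\dagger R$ is self-adjoint. A positive symmetric operator $S$ is
essentially self-adjoint if $\cI+S$ has dense range. A symmetric operator $S$ is
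essentially self-adjoint if it has a dense set of analytic vectors, that is,
vectors $\xi$ with $\sum_rb^r\|S^r\xi\|/r!<\infty$ for some $b>0$ (Nelson's
theorem).

\begin{proposition}
\label{prop:conv}
In the setting of Theorem~\ref{th:main}, let $\theta,t\geqslant0$ satisfy
\begin{equation}
\label{small}
    \ell:=\theta\int_0^t\|F_s\|\rd s<\ln(2-\re^{-1/2})=0.33\ldots
\end{equation}
Then the series for $G$ and $N$ converge in $\cM_n$, and their sums satisfy
(\ref{Gdot}), (\ref{Ndot}) on $[0,t]$. The series (\ref{R}) converges on $\fD$ to
a closable operator, and $\phi_{N_t}$ is essentially self-adjoint on $\fD$. For
their closures, $R(t)^\dagger R(t)=\re^{\phi_{N_t}}$ is an equality of
self-adjoint operators. In particular, the two costs have the same value in
$[0,+\infty]$ in every quantum state.
\end{proposition}
\begin{proof}
The terms of order $r$ in $U_t$ and $Y_t$ have norms at most $(\ell/2)^r/r!$ and
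$\ell^r/r!$. Hence, the sum of the norms of the terms in either logarithm is at
most $\nu:=-\ln(2-\re^\ell)$, where $\ell\leqslant\nu<\frac12$. These bounds hold
throughout $[0,t]$ and allow (\ref{Gdot}), (\ref{Ndot}) to be summed termwise.

We omit $t$ from now on. For $\xi\in\fD_k$, iteration of (\ref{bound}) gives
\[
    \|\phi_{Q_1}\cdots\phi_{Q_r}\xi\|\leqslant c_r\|Q_1\|\cdots\|Q_r\|\|\xi\|,
    \qquad c_r:=\prod_{j=1}^r(k+2j),
\]
and
\begin{equation}
\label{major}
    \sum_{r\geqslant0}\frac{c_r}{r!}x^r=(1-2x)^{-1-k/2},\qquad
    0\leqslant x<\tfrac12.
\end{equation}
With $x=\ell/2$, this majorises the series for $R\xi$ and $R^\dagger\xi$. Thus,
$R$ has a densely defined adjoint and is closable. With $x=\ell$ and $x=\nu$, it
majorises the fully expanded series for $R^\dagger R\xi$ and $\re^{\phi_N}\xi$.
They can therefore be rearranged, and (\ref{main}) yields
\begin{equation}
\label{form}
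    \langle R\eta,R\xi\rangle
    =\Big\langle\eta,\sum_{r\geqslant0}\frac1{r!}\phi_N^r\xi\Big\rangle,
    \qquad\xi,\eta\in\fD.
\end{equation}
Choose $b>1$ with $b\nu<\frac12$. By (\ref{major}),
$\sum_rb^r\|\phi_N^r\xi\|/r!<\infty$ for all $\xi\in\fD$. Hence, the closure $H$
of $\phi_N$ is self-adjoint, $\fD$ lies in the domain of $\re^{b|H|}$, and the sum
in (\ref{form}) is $\re^H\xi$. So the self-adjoint operators $R^\dagger R$ and
$\re^H$ agree on $\fD$. They are equal if their common restriction is essentially
self-adjoint, for which it suffices that $(\cI+\re^H)\fD$ be dense.

Let $\eta$ be orthogonal to this subspace. For $\xi\in\fD$, put
$\mu(\rd x):=\langle\eta,E(\rd x)\xi\rangle$, where $E$ is the spectral measure of
$H$. Since $H^r\xi\in\fD$ for all $r$, every moment of $(1+\re^x)\mu(\rd x)$
vanishes. The variation of this measure integrates $\re^{(b-1)|x|}$, so its
Fourier transform is analytic in a strip and hence is zero. Thus, $\mu=0$ and
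$\langle\eta,\xi\rangle=0$. As $\fD$ is dense, $\eta=0$.
\end{proof}

For $\theta=1$ and any locally integrable $F$, condition (\ref{small}) holds on an
initial time interval. We do not claim that its constant is optimal. However, some
restriction is necessary, even for real piecewise constant driving measures.

\begin{proposition}
\label{prop:ex}
Let $n=m=2$, $\Theta=\frac12J$, $\sA=-I_2$, $\sB=J$ and $\theta=1$. Let $F_s=Q_1$
for $s\leqslant1$ and $F_s=Q_2$ for $s>1$, where
\[
    Q_1:=\diag(1,0)\,\delta_{(0,0)},\qquad Q_2:=\diag(0,-1)\,\delta_{(0,0)}.
\]
If $t>2$, then (\ref{Gdot}), (\ref{Ndot}) have no solution on $[0,t]$ with
$G_s\in\cC_2$ and $N_s\in\cR_2$.
\end{proposition}
\begin{proof}
Suppose a solution exists. The series for $U$ and $Y$ converge for every $\theta$,
and the linear equation (\ref{Gdot}) forces $\re^{4i\Lambda G}=\pi(U)$. Complex
conjugation and inversion give $\re^{4i\Lambda\overline G}=\pi(U^*)$, because
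$\overline{\pi(U)}=\pi((U^\sharp)^*)=\pi(U^*)^{-1}$. Integration of (\ref{Ndot})
then yields
\[
    \re^{4i\Lambda N_t}=\pi(Y_t),\qquad
    Y_t=\Exp(\tfrac12Q_1)\circ\Exp((t-1)Q_2)\circ\Exp(\tfrac12Q_1).
\]
The range of an operator $\pi(\Pi\delta_{(0,0)})$ lies in the two-dimensional
space $\cE:=\{\Lambda(\cdot)v:v\in\mC^2\}$, on which it acts as
$v\mapsto2i\Pi Jv$. Hence, $\pi(Y_t)-I$ maps into $\cE$, and the restriction of
$\pi(Y_t)$ to $\cE$ has the matrix
\[
    M=\begin{bmatrix}1&i\\0&1\end{bmatrix}
    \begin{bmatrix}1&0\\2i(t-1)&1\end{bmatrix}
    \begin{bmatrix}1&i\\0&1\end{bmatrix},
    \qquad \det M=1,\qquad \Tr M=6-4t<-2.
\]
Since $M-I_2$ is nonsingular, $\cE$ is exactly the range of $\pi(Y_t)-I$. The
operator $4i\Lambda N_t$ commutes with its exponential and therefore preserves
$\cE$. Its matrix $h$ on $\cE$ satisfies $\re^h=M$. Evaluating
$4i\Lambda N_t(\Lambda(\cdot)v)=\Lambda(\cdot)hv$ at the origin gives
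\[
    \Theta h=-4i\int_{\mR_+^2}\Lambda(\sigma)^\rT
    N_t(\rd\sigma\times\rd\tau)\Lambda(\tau),
\]
which is $i$ times a real symmetric matrix. Thus, $\Tr h=0$ and $\det h\in\mR$, so
the eigenvalues $\pm z$ of $h$ are real or purely imaginary. But then
$\Tr M=2\cosh z\geqslant-2$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The measures which connect the TOE-based and quadratic-exponential criteria are
the logarithms of $U$ and $U^*\circ U$, where $U$ solves a linear equation in an
associative algebra. This reduces the correspondence of \cite{VPJ} to one
commutator and one differentiation. For locally integrable driving measures, the
correspondence holds at all times and to all orders in the risk-sensitivity
parameter. It is an equality of self-adjoint operators under condition
(\ref{small}), while for large driving measures the required real exponent need
not exist.

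\end{document}
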